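# Online Low-Rank Matrix Sensing: When Does Overparametrization Replace Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hard thresholding estimates a $d\times d$ matrix of rank $r$ at the optimal rate when the loss has condition number $\kappa$ at an overparameterized rank $s>\kappa^2r$. It stores $d^4$ numbers. We determine how much overparametrization and how much memory are needed, and show that an exact phase transition links the two. Consider Gaussian streams with $r,s,\kappa$ fixed. If $s>(\kappa-1)r/4$, a one-pass thresholding algorithm attains the optimal rate, up to logarithms, with $d^{1+o(1)}$ bits, which is the size of its output. If $s\le(\kappa-1)r/4$, every one-pass algorithm with that rate needs $d^{3-o(1)}$ bits, which is the size of a data set large enough to determine the matrix. That much memory also suffices. The lower bound allows unlimited computation and rests on no complexity assumption.

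## 1 Introduction

Low-rank structure makes it possible to estimate a large matrix from few measurements. In online matrix sensing, round $t$ reveals a pair $(X_t,Y_t)$ with

$$Y_t=\langle X_t,\Theta^*\rangle+\epsilon_t,\qquad \Theta^*\in\mathbb R^{d\times d},\quad \operatorname{rank}\Theta^*\le r,\tag{1}$$

and the learner maintains an estimate $\Theta_t$. The parameter has about $rd$ degrees of freedom, and the optimal squared error at noise level $\sigma$ is of order $\sigma^2rd/t$ (Candès and Plan, 2011).

Yang and Sun (2026) asked for an online method that attains this rate with simple updates and little memory, under an arbitrary restricted condition number $\kappa$. Their online hard thresholding (OHT) algorithm projects onto an enlarged rank $s$ and assumes good conditioning at that rank. Three issues remain.

1. **Overparametrization.** OHT requires $s>\kappa^2r$, which its authors suspect is not tight. Since $\kappa$ may grow with $s$, this requirement restricts the admissible designs.
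2. **Memory.** OHT stores a $d^2\times d^2$ Gram matrix in order to estimate about $rd$ parameters.
3. **Necessity.** An analysis of one algorithm does not say what is lost when its condition fails.

These issues lead to one question:

> *How far beyond the true rank must the design be well conditioned for optimal online estimation to be possible without storing the data?*

We answer it exactly. For fixed $r,s,\kappa$, the memory needed to attain the optimal rate, up to a factor $d^{o(1)}$, is as follows.

| | Overparametrization | Memory |
|---|---|---|
| Yang and Sun (2026) | $s>\kappa^2r$ | $d^4$ numbers suffice |
| Theorem 3.4 | $s>(\kappa-1)r/4$ | $d^{1+o(1)}$ bits, necessary and sufficient |
| Theorem 4.4, Proposition 4.5 | $s\le(\kappa-1)r/4$ | $d^{3+o(1)}$ bits, necessary and sufficient |

On one side of the threshold, the learner needs far less memory than a single covariate occupies. On the other side it needs as much as $d^{1-o(1)}$ covariates occupy. The statistical rate is the same on both sides.

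### 1.1 Related Work

The quadratic dependence on $\kappa$ in hard thresholding goes back to Jain et al. (2014) and Liu and Barber (2020). Axiotis and Sviridenko (2022) obtained linear dependence for offline sparse optimization. Lin et al. (2026) showed that this exponent is optimal in polynomial time, assuming a small-set expansion hypothesis. Cai and Zhang (2014) found the sharp restricted isometry threshold for nuclear norm minimization, and Zhang (2026) did so for the rank-restricted matrix LASSO. Those thresholds concern particular estimators, whereas ours concerns all online algorithms. Our Lemma 3.1 adapts the polytope argument of Cai and Zhang.

Multi-epoch stochastic methods attain near-optimal rates while storing a vector of the ambient dimension (Agarwal et al., 2012; Juditsky et al., 2023). Our algorithm combines such an epoch schedule with greedy subspace growth (Shalev-Shwartz et al., 2011; Dudík et al., 2012) and a noisy power method (Mitliagkas et al., 2013; Hardt and Price, 2014).

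Memory lower bounds are known for sparse regression (Steinhardt and Duchi, 2015), high-precision regression (Sharan et al., 2019), tensor PCA (Dudeja and Hsu, 2024), and planted detection problems (Garg et al., 2026). We borrow the use of high moments from Raz (2017) and Garg et al. (2018). Bounding these moments by projecting each new direction on the span of earlier ones follows Sharan et al.; related projection estimates appear in the recent preprint arXiv:2612.42591. Negative spikes were used for conditional hardness of sparse regression by Kelner et al. (2024) and Buhai et al. (2024). The new step in our lower bound is the two-parameter invariant of Lemma 4.3. It handles memory far larger than one sample together with polynomially more samples than degrees of freedom.

### 1.2 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|_{(r)}=(\sum_{i\le r}\sigma_i(A)^2)^{1/2}$. The map $\operatorname{soft}_\tau$ replaces each singular value $x$ by $(x-\tau)_+$. We put $\Lambda=\log(dt/\sigma)$. Constants $c,C$ are absolute unless stated otherwise, and may differ between occurrences.

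## 2 Why a Threshold Appears

### 2.1 Problem Setup

In (1), the $X_t$ are i.i.d. centered Gaussian matrices with an unknown, possibly singular, covariance operator $\Sigma$. The noises are independent $N(0,\sigma^2)$ variables with $0<\sigma\le1$, and $\|\Theta^*\|_F\le1$. Write $\|\Delta\|_\Sigma^2=\mathbb E\langle X_t,\Delta\rangle^2$, and let $r\le s\le d$.

**Condition 2.1 (Low-rank convexity and smoothness).**
$$\|\Delta\|_\Sigma^2\ge\|\Delta\|_F^2\ \text{ if }\operatorname{rank}\Delta\le s+r,\qquad \|\Delta\|_\Sigma^2\le\kappa\|\Delta\|_F^2\ \text{ if }\operatorname{rank}\Delta\le s.$$

In the terminology of Yang and Sun, the population loss is $(s,r)$-strongly convex and $(s,0)$-strongly smooth. Their $(s,s)$ assumptions imply both, after rescaling. An *instance* is a pair $(\Sigma,\Theta^*)$ satisfying these requirements.

**Definition 2.2.** An *$M$-bit online algorithm* has a state in $\{0,1\}^M$. Its next state is an arbitrary randomized function of $t$, the current state and $(X_t,Y_t)$. Its estimate $\Theta_t$ is a function of $t$ and the state.

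### 2.2 A Design with Uninformative Labels

**Lemma 2.3.** *Let $\Pi$ be an orthogonal projector of rank $r$. Put $\Theta^*=\Pi/\sqrt r$ and $\alpha=r/(2s+r)$. For every $\rho\in[0,1]$, the covariance*
$$\|\Delta\|_\Sigma^2=\frac{\|\Delta\|_F^2-\rho\langle\Delta,\Theta^*\rangle^2}{\alpha}+\frac{2(\operatorname{tr}\Delta)^2}{r}\tag{2}$$
*satisfies Condition 2.1 with $\kappa=1+4s/r$.*

When $\rho=1$, the matrix $\mathbb E[YX]=\Sigma\Theta^*$ is a multiple of the identity, so it says nothing about $\Pi$. The signal is visible only as a direction of small variance in the covariates. We will show that finding this direction takes cubic memory, and that every better conditioned design needs only nearly linear memory.

### 2.3 A Grow-and-Shrink Thresholding Algorithm

Suppose now that
$$\gamma:=1-\frac{(\kappa-1)r}{4s}>0.$$
At an iterate $\Theta$, the population gradient is $G=\Sigma(\Theta-\Theta^*)$. A fresh batch of $N$ samples defines
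$$\widehat G=\frac1N\sum_i(\langle X_i,\Theta\rangle-Y_i)X_i .$$
We never store $\widehat G$. We only accumulate its products with thin matrices. The parameters $\delta,\eta,T,\varepsilon,C_2$ below are fixed in Appendix B.3.

> **Algorithm 1.** Start from $\Theta=0$. In epoch $j=0,1,\dots$, set $\lambda=2^{-j}/\sqrt r$ and $N=\lceil C_2\varepsilon^{-2}d(r+\sigma^2/\lambda^2)\rceil$. Repeat the following steps, where $\Theta=USV^\top$ is the thin SVD.
>
> 1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times r}$. Using $T$ fresh batches at $\Theta$, multiply it alternately by $\widehat G$ and $\widehat G^\top$. Let $Q$ be an orthonormal basis of the resulting column space.
> 2. Using one more batch, accumulate $\widehat GV$ and $\widehat GQ$. Let $\widehat GQQ^\top=\sum_{i\le r}\widehat\sigma_ia_ib_i^\top$ be an SVD. Set
> $$\Delta_1=U\operatorname{soft}_{\eta\lambda}(S-\eta U^\top\widehat GV)V^\top-\Theta,\qquad \Delta_2=-\frac1\kappa\sum_{i\le r}(\widehat\sigma_i-\lambda)_+a_ib_i^\top.$$
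> 3. *(Shrink.)* If $\|\Delta_1\|_F>\eta\delta\lambda\sqrt r$, replace $\Theta$ by $\Theta+\Delta_1$.
> 4. *(Grow.)* Otherwise, if $\|\Delta_2\|_F>\delta\lambda\sqrt r/\kappa$, replace $\Theta$ by $\Theta+\Delta_2$.
> 5. Otherwise, replace $\Theta$ by a best rank-$r$ approximation of $\Theta+\Delta_1$ and end the epoch.
>
> The estimate $\Theta_t$ is the output of the last completed epoch, or $0$ if there is none.

Only growth steps increase the rank. The working rank stays within a constant multiple of $r$. It may exceed $s$, but no curvature is assumed there.

## 3 Global Convergence with Enough Overparametrization

Throughout this section, Condition 2.1 holds and $\gamma>0$. With $H=\Theta-\Theta^*$, define
$$F_\lambda(\Theta)=\tfrac12\|H\|_\Sigma^2+\lambda(\|\Theta\|_*-\|\Theta^*\|_*).$$
The first lemma is the only place where the threshold is used.

**Lemma 3.1.** *For every $\Theta$, we have $F_\lambda(\Theta)\ge\frac14\|H\|_\Sigma^2-2\kappa r\lambda^2$. If $F_\lambda(\Theta)\le kr\lambda^2$ with $k\ge1$, then*
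$$\|H\|_*+\sqrt r\|H\|_F\le C_1kr\lambda,\qquad C_1=C\kappa/\gamma\ge1 .$$

Near the threshold the gradient can have an almost flat spectrum. We therefore need a guarantee for Step 1 that assumes no spectral gap.

**Lemma 3.2.** *Let $T$ be even. Suppose all $T+1$ batches in Steps 1 and 2 satisfy $\|\widehat G-G\|_2\le\varepsilon\lambda$. With probability at least $1-Cd^{-3}$ over $\Omega$,*
$$\widehat\sigma_i\ge d^{-5/T}\sigma_i(G)-4T\varepsilon\lambda\qquad\text{for all }i\le r.$$

Each accepted step decreases $F_\lambda$ by a fixed multiple of $r\lambda^2$. When neither step is accepted, the iterate is nearly stationary. This gives a contraction from one epoch to the next.

**Lemma 3.3 (Epoch Contraction).** *Suppose an epoch starts with $\operatorname{rank}\Theta\le r$ and $\|H\|_F\le6C_1\sqrt r\lambda$, and that the hypothesis and conclusion of Lemma 3.2 hold in each of its iterations. There is a $J$, polynomial in $\kappa$ and $1/\gamma$, such that the rank stays at most $Jr$ and the epoch ends within $J^2$ iterations. Its output has $\|H\|_F\le2C_1\sqrt r\lambda$.*

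**Theorem 3.4.** *Let $s>(\kappa-1)r/4$. There is a constant $C$, polynomial in $\kappa$ and $1/\gamma$, such that Algorithm 1 can be run through round $t$ with $Crd\Lambda^2$ bits. On every instance, with probability at least $1-C\Lambda/d^2$,*
$$\|\Theta_t-\Theta^*\|_F^2\le C\exp\Big(-\frac{t}{Crd\log^3d}\Big)+\frac{C\sigma^2rd\log^3d}{t}.$$

The first term decays geometrically, and the second is the optimal statistical error up to logarithms. Nothing is assumed about the singular values of $\Theta^*$. Processing one sample takes $O(Jrd^2)$ arithmetic operations.

## 4 Not Enough Overparametrization

### 4.1 A Memory Lower Bound

Lemma 2.3 reduces the lower bound to the following *spike problem*. Let $u$ have the uniform law $\pi$ on the unit sphere of $\mathbb R^n$, and put $v=uu^\top$. The samples are Gaussian $n\times n$ matrices with covariance $\mathrm{Id}-\rho\,v\otimes v$. Denote their law by $\mathbb P_u$, and the standard Gaussian law by $\mathbb P_0$.

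Put $\ell=\log\frac1{1-\rho}$, and let $c_0$ be a small absolute constant. A *block* $\mathbf x$ consists of at most $2c_0n/\ell$ samples. For $\psi\ge0$, define
$$Z_\psi(\mathbf x)=\int\psi(u)\,\frac{d\mathbb P_u}{d\mathbb P_0}(\mathbf x)\,d\pi(u).$$
Below, $P$ always denotes an orthogonal projector on $\mathbb R^{n\times n}$.

**Lemma 4.1.** *For every integer $R\ge1$,*
$$\big(\mathbb E_0Z_\psi^R\big)^{1/R}\le\sup_{\operatorname{rank}P\le R}\int\psi\,e^{c_0n\|Pv\|_F^2}\,d\pi .$$

On its own, this bound lets the learner's information grow by a constant factor in each block. The reason is that a set of measure $e^{-\theta n}$ can have $\|Pv\|_F^2$ of order $\theta$ throughout. The next lemma shows that this first-order effect comes only from a quadratic form in $u$.

**Lemma 4.2.** *Let $\theta\le c$, $\theta^3n\ge1$ and $\operatorname{rank}P\le R$. There is a matrix $0\preceq\Gamma\preceq16I$ with $\operatorname{tr}\Gamma\le16R/n$ such that the following hold outside a set of $\pi$-measure at most $3e^{-4\theta n}$.*

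1. *If $R\le2\theta n$, then $\|Pv\|_F^2\le C\theta^2$.*
2. *If $R\le2\theta^{3/2}n^2$, then $\|Pv\|_F^2\le u^\top\Gamma u+C\theta^{3/2}$.*

We therefore track two quantities: the height of the likelihood, and its concentration on spherical caps. For a unit vector $w$, let $\phi_w(u)=\exp(n\langle u,w\rangle^2/16)$. Call a function $L\ge0$ *$(h,a)$-flat* if
$$L\le e^h\qquad\text{and}\qquad\sup_w\int L\phi_w\,d\pi\le e^a .$$

**Lemma 4.3 (One Block).** *Let $\theta\le c$, $\theta^3n\ge\log(3n)$ and $M\le\theta^3n^3$. Let $L$ be $(h,a)$-flat with $h\le\theta n$ and $0\le a\le\theta n$. Let $z$ be a randomized $M$-bit function of a block, and put $L_z(u)=L(u)\mathbb P_u(z)/\mathbb P_0(z)$. Then there are functions $0\le L_z'\le L_z$ that are*
$$\big(h+2a+C\theta^{3/2}n,\ \ a+C\theta^2n\big)\text{-flat}$$
*and satisfy $\sum_z\mathbb P_0(z)\int(L_z-L'_z)\,d\pi\le2e^{-\sqrt n}$.*

Both increments are of higher order than $\theta n$ as long as $a$ remains small. The lemma can thus be iterated over about $\theta^{-1/2}$ blocks.

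**Theorem 4.4.** *There are absolute constants $c,n_0>0$ with the following property. Let $s\le(\kappa-1)r/4$, $n=\lfloor d/r\rfloor\ge n_0$ and $t\ge n$. Suppose an $M$-bit online algorithm satisfies $\mathbb P(\|\Theta_t-\Theta^*\|_F^2\le1/2)\ge1/10$ on every instance. Then*
$$M+n^2\log n\ \ge\ c\,n^3\Big(\frac{n}{t\Lambda}\Big)^6 .$$

For $r=d^{o(1)}$ and $0<\beta<1/6$, an algorithm with $d^{1+\beta}$ samples therefore needs $d^{3-6\beta-o(1)}$ bits merely to halve the error of the zero estimator. This holds even when $\sigma$ is polynomially small.

### 4.2 A Matching Upper Bound

**Proposition 4.5.** *For every $\kappa$ and $s\ge r$, there is an online algorithm that uses $Crd^3\Lambda$ bits through round $t$ and satisfies, with probability at least $1-C\Lambda/d^2$,*
$$\|\Theta_t-\Theta^*\|_F^2\le Ce^{-t/(Crd)}+C\sigma^2rd/t .$$
*Here $C$ is polynomial in $\kappa$. The algorithm is not claimed to run in polynomial time.*

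Fix $r,s,\kappa$ and $\sigma=1$, and let $d\to\infty$. Call a family of algorithms *rate-optimal* if, uniformly over instances and over $t\le d^{10}$, its squared error is at most $d^{1+o(1)}/t$ with probability at least $2/3$.

**Corollary 4.6.** *The least memory of a rate-optimal family is*
$$d^{1+o(1)}\ \text{ if }s>\frac{\kappa-1}{4}\,r,\qquad\qquad d^{3+o(1)}\ \text{ if }s\le\frac{\kappa-1}{4}\,r .$$

## 5 Conclusions

In online matrix sensing, good conditioning at an overparameterized rank replaces stored data, and it does so exactly when $s>(\kappa-1)r/4$. We have determined the threshold and the memory exponent on each side of it.

Several limitations remain. Unlike OHT, Algorithm 1 needs the noise level, and we analyze it only for Gaussian data. We do not claim that the exponent $6$ in Theorem 4.4, or its dependence on a growing rank, is optimal. The lower bound covers one pass over the data, and we have not proved its analogue for sparse vectors.

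## References

- Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*.
- Agarwal, A., Negahban, S. and Wainwright, M. (2012). Stochastic optimization and sparse statistical recovery. *NeurIPS*.
- Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization. *ICML*.
- Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.
- Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
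- Dudík, M., Harchaoui, Z. and Malick, J. (2012). Lifted coordinate descent for learning with trace-norm regularization. *AISTATS*.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC*.
- Hardt, M. and Price, E. (2014). The noisy power method. *NeurIPS*.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Juditsky, A., Kulunchakov, A. and Tsyntseus, H. (2023). Sparse recovery by reduced variance stochastic approximation. *Information and Inference*.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. arXiv:2402.15409.
- Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*
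- Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding. *Information and Inference*.
- *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
- Mitliagkas, I., Caramanis, C. and Jain, P. (2013). Memory limited, streaming PCA. *NeurIPS*.
- Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.
- Shalev-Shwartz, S., Gonen, A. and Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. *ICML*.
- Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.
- Yang, S. and Sun, Q. (2026). Online generalized sparse regression: How does overparametrization help? arXiv:2608.17466.
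- Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## Appendix A: Proof for Section 2

**Proof of Lemma 2.3.** If $\operatorname{rank}\Delta\le s$, then $(\operatorname{tr}\Delta)^2\le s\|\Delta\|_F^2$. So (2) is at most $(1/\alpha+2s/r)\|\Delta\|_F^2=(1+4s/r)\|\Delta\|_F^2$.

Now let $\operatorname{rank}\Delta\le s+r$. Put $x=\langle\Delta,\Theta^*\rangle$ and $y=\operatorname{tr}\Delta/\sqrt r$. The matrix $\Pi-\alpha I$ has $r$ singular values equal to $1-\alpha$, and the others equal $\alpha\le1-\alpha$. Von Neumann's trace inequality and $\alpha s/r=(1-\alpha)/2$ give
$$(x-\alpha y)^2\le\frac{r(1-\alpha)^2+s\alpha^2}{r}\|\Delta\|_F^2=(1-\alpha)(1-\alpha/2)\|\Delta\|_F^2 .$$
Moreover,
$$(x-\alpha y)^2-(1-\alpha/2)(x^2-2\alpha y^2)=\tfrac\alpha2(x-2y)^2\ge0 .$$
Hence $x^2-2\alpha y^2\le(1-\alpha)\|\Delta\|_F^2$, and (2) is at least $\|\Delta\|_F^2$. ∎

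## Appendix B: Proofs for Section 3

We use three elementary facts:
$$\|\Delta\|_\Sigma^2\le j\kappa\|\Delta\|_F^2\ \text{ if }\operatorname{rank}\Delta\le js,\qquad \|\Sigma\Delta\|_{(r)}\le\sqrt\kappa\,\|\Delta\|_\Sigma,\tag{3}$$
$$|\langle A,H\rangle|\le\|A\|_{(r)}\big(\|H\|_F+\|H\|_*/\sqrt r\big).\tag{4}$$
The first follows by splitting an SVD into $j$ parts. The second follows by testing against rank-$r$ matrices. The third follows from the trace inequality and $\sigma_r(A)\le\|A\|_{(r)}/\sqrt r$.

### B.1 Proof of Lemma 3.1

Let $H_r$ be the top-$r$ part of the SVD of $H$, and put $\tau=\|H-H_r\|_*$. Let $A$ consist of $H_r$ and the $j\le s$ further terms whose singular values exceed $\tau/s$. Then
$$\|H-A\|_2\le\tau/s,\qquad\|H-A\|_*\le(s-j)\tau/s .$$

A vector with $\ell_\infty$ norm at most $b$ and $\ell_1$ norm at most $kb$ is a convex combination of $k$-sparse vectors on the same support with entries bounded by $b$ (Cai and Zhang, 2014, Lemma 1.1). Apply this to the singular values of $H-A$. We obtain $H-A=\mathbb E D$, where the random matrix $D$ is orthogonal to $A$, has rank at most $s-j$, and satisfies $\|D\|_F^2\le\tau^2/s$.

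Since $A+D/2$ has rank at most $s+r$, Condition 2.1 gives
$$\langle A,\Sigma H\rangle=\mathbb E\|A+D/2\|_\Sigma^2-\tfrac14\mathbb E\|D\|_\Sigma^2\ge\|A\|_F^2-\frac{(\kappa-1)\tau^2}{4s}=\|A\|_F^2-\frac{(1-\gamma)\tau^2}{r}.$$
By (3), the left side is at most $\sqrt{2\kappa}\|A\|_F\|H\|_\Sigma$. Solving the quadratic inequality yields
$$\|H_r\|_*\le\sqrt r\|H_r\|_F\le\sqrt r\|A\|_F\le\sqrt{2\kappa r}\|H\|_\Sigma+(1-\gamma/2)\tau.\tag{5}$$

Mirsky's inequality states that $\|\Theta^*+H\|_*\ge\sum_i|\sigma_i(\Theta^*)-\sigma_i(H)|$. Therefore
$$\|\Theta\|_*-\|\Theta^*\|_*\ge\tau-\|H_r\|_*\ge\gamma\tau/2-\sqrt{2\kappa r}\|H\|_\Sigma,$$
and so
$$F_\lambda(\Theta)\ge\tfrac14\|H\|_\Sigma^2+\tfrac12\gamma\lambda\tau-2\kappa r\lambda^2 .$$
This proves the first claim. If $F_\lambda(\Theta)\le kr\lambda^2$, it also gives $\|H\|_\Sigma^2\le4(k+2\kappa)r\lambda^2$ and $\tau\le2(k+2\kappa)r\lambda/\gamma$. The second claim now follows from (5) and $\|H\|_F\le\|H_r\|_F+\|H\|_*/\sqrt r$. ∎

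### B.2 Proof of Lemma 3.2

Put $e=\varepsilon\lambda$. Let $A_1,\dots,A_{T+1}$ be the successive multipliers, so that $\|A_{k+1}^\top-A_k\|_2\le2e$. For a trajectory $x_k=A_kx_{k-1}$, put $\rho_k=\|x_k\|/\|x_{k-1}\|$. Then
$$\|x_{k+1}\|\|x_{k-1}\|\ge\langle x_k,A_{k+1}^\top x_{k-1}\rangle\ge\|x_k\|^2-2e\|x_k\|\|x_{k-1}\| .$$
Thus $\rho_{k+1}\ge\rho_k-2e$ whenever $x_k\ne0$.

Fix $i\le r$. We may assume that $b=\sigma_i(G)-2Te$ is positive. Put $A=A_T\cdots A_1$. If $x_0$ lies in the top-$i$ right singular space of $G$, then $\rho_1\ge\sigma_i(G)-e$, so $\rho_k\ge b$ for all $k\le T$. Hence $\sigma_i(A)\ge b^T$.

The matrix $A$ is independent of $\Omega$. Let $V_A$ hold its top $r$ right singular vectors. Then $V_A^\top\Omega$ is an $r\times r$ standard Gaussian matrix, so with probability at least $1-Cd^{-3}$,
$$\sigma_{\min}(V_A^\top\Omega)\ge d^{-4},\qquad\|\Omega\|_2\le d .$$
On this event, the range of $\Omega$ has an $i$-dimensional subspace on which $\|Ax_0\|\ge d^{-5}b^T\|x_0\|$. For each such $x_0\neq0$, some $\rho_k$ is at least $d^{-5/T}b$, and therefore $\rho_{T+1}\ge d^{-5/T}b-2Te$. The vectors $Ax_0$ fill an $i$-dimensional subspace of the range of $Q$. The min-max principle gives $\widehat\sigma_i\ge d^{-5/T}b-2Te$. ∎

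### B.3 Proof of Lemma 3.3

Set
$$K=45\kappa C_1^2,\qquad\delta=\frac{c}{(C_1K)^2},\qquad J=\Big\lceil1+\frac{8\kappa(K+2\kappa)}{\delta^2}\Big\rceil,\qquad\eta=\frac1{\kappa J}.$$
Let $T$ be the least even integer above $5\log d/\delta$. Put $\varepsilon=\delta/(4T\sqrt J)$ and $C_2=C\kappa K$. By homogeneity take $\lambda=1$, and write $F=F_1$. By (3), the epoch starts with $F\le Kr$.

**Step 1: Descent.** Suppose $\operatorname{rank}\Theta\le Jr$. The matrix $\Delta_1$ minimizes the strongly convex function $\langle\widehat G,\Delta\rangle+\|\Delta\|_F^2/(2\eta)+\|\Theta+\Delta\|_*$ over matrices $\Delta=UBV^\top$. Hence
$$\langle\widehat G,\Delta_1\rangle+\|\Theta+\Delta_1\|_*-\|\Theta\|_*\le-\|\Delta_1\|_F^2/\eta .$$
By construction, $\langle\widehat G,\Delta_2\rangle+\|\Delta_2\|_*=-\kappa\|\Delta_2\|_F^2$. Using (3) and $\|\widehat G-G\|_2\le\varepsilon$, we obtain
$$F(\Theta+\Delta_1)-F(\Theta)\le-\frac{\|\Delta_1\|_F^2}{2\eta}+\frac{\delta\sqrt r}{4}\|\Delta_1\|_F,\tag{6}$$
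$$F(\Theta+\Delta_2)-F(\Theta)\le-\frac{\kappa\|\Delta_2\|_F^2}{2}+\frac{\delta\sqrt r}{4}\|\Delta_2\|_F .$$
An accepted shrink step therefore gains at least $\eta\delta^2r/4$, and an accepted growth step gains at least $\delta^2r/(4\kappa)$. Since $F\ge-2\kappa r$, there are at most $(J-1)/2$ growth steps and at most $J^2/2$ accepted steps in all. By induction the rank never exceeds $Jr$.

**Step 2: Stationarity at termination.** Let $\Theta^+=\Theta+\Delta_1=U_+S_+V_+^\top$ be a thin SVD. Soft thresholding gives $U_+^\top(\widehat G+\Delta_1/\eta)V_+=-I$. Since the shrink step was rejected,
$$\|I+U_+^\top GV_+\|_{(r)}\le2\delta\sqrt r .$$

Let $W_1$ be $-G$ with its singular values clipped at $1$. Lemma 3.2 gives $\widehat\sigma_i\ge(1-\delta)\sigma_i(G)-\delta$. Since the growth step was rejected, $\|G+W_1\|_{(r)}\le6\delta\sqrt r$. Thus $E=I-U_+^\top W_1V_+$ satisfies $\|E\|_{(r)}\le8\delta\sqrt r$.

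Because $W_1$ is a contraction,
$$(W_1V_+-U_+)^\top(W_1V_+-U_+)\preceq E+E^\top .$$
Summing the top $r$ eigenvalues gives $\|W_1V_+-U_+\|_{(r)}^2\le16\delta r$. The same bound holds for $W_1^\top U_+-V_+$.

The matrix $W=U_+V_+^\top+(I-U_+U_+^\top)W_1(I-V_+V_+^\top)$ is a subgradient of the nuclear norm at $\Theta^+$, and
$$W_1-W=(W_1V_+-U_+)V_+^\top+U_+(W_1^\top U_+-V_+)^\top(I-V_+V_+^\top).$$
Also $\|\Sigma\Delta_1\|_{(r)}\le\delta\sqrt r$ by (3). So the subgradient $G+\Sigma\Delta_1+W$ of $F$ at $\Theta^+$ has $(r)$-norm at most $C\sqrt{\delta r}$.

**Step 3: Conclusion.** By (6), $F(\Theta^+)\le2Kr$. Convexity, $F(\Theta^*)=0$, (4) and Lemma 3.1 give
$$F(\Theta^+)\le C\sqrt{\delta r}\cdot2C_1K\sqrt r\le r .$$
Applying Lemma 3.1 with $k=1$ gives $\|\Theta^+-\Theta^*\|_F\le C_1\sqrt r$. Truncation to rank $r$ at most doubles this distance. ∎

### B.4 Proof of Theorem 3.4

**Error.** For unit vectors $a,b$, the variable $a^\top\widehat Gb$ is an average of products of two Gaussian variables. Their variances are at most $\|H\|_\Sigma^2+\sigma^2$ and $\kappa$. Bernstein's inequality and $1/4$-nets for $a$ and $b$ show that, for $N\ge d$, with probability at least $1-e^{-d}$,
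$$\|\widehat G-G\|_2\le C\sqrt{\kappa(\|H\|_\Sigma^2+\sigma^2)d/N}.\tag{7}$$
While $F_\lambda\le Kr\lambda^2$, Lemma 3.1 makes this at most $\varepsilon\lambda/2$. Lemma 3.3 therefore applies inductively, starting from $\|\Theta^*\|_F\le1$.

From here on, $C$ may depend polynomially on $\kappa$ and $1/\gamma$. If epoch $j$ is in progress at time $t$, then
$$\|\Theta_t-\Theta^*\|_F^2\le C4^{-j},\qquad t\le Crd\log^3d\,(j+1+\sigma^24^j).$$
One of the two terms $j+1$ and $\sigma^24^j$ is at least half their sum, and the two cases give the two terms of the error bound. Epoch $j$ takes at least $\sigma^24^j$ samples, so $O(\Lambda)$ epochs have begun. A union bound gives the stated probability.

**Bits.** Round each sample gradient entrywise to a grid of mesh $\varepsilon\lambda/(2d)$. This changes $\widehat G$ by at most $\varepsilon\lambda/2$ in spectral norm and keeps it independent of $\Omega$. Round $\Omega$ to mesh $d^{-10}$, which changes only the constant in the probability bound of Lemma 3.2.

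Store $\Theta=AB^\top$, rounding both factors to $C\Lambda$ bits after each step. The rounding consumes less than half of the guaranteed descent, which the definition of $J$ allows. It raises the output error of an epoch to at most $3C_1\sqrt r\lambda$, which the next epoch allows.

The power iterates and $\widehat GB$ can now be accumulated exactly, and they determine all quantities in Step 2. They have $O(Jrd)$ entries. By Gaussian tail bounds, each entry needs at most $CT\Lambda$ bits, except with probability $d^{-2}$. The algorithm halts if it would exceed this budget of $Crd\Lambda^2$ bits. ∎

## Appendix C: Proofs for Section 4

Suppose $\operatorname{rank}P\le R$. The map $u\mapsto\|Pv\|_F$ is $2$-Lipschitz on the sphere, and the fourth moments of $u$ give $\mathbb E\|Pv\|_F^2\le1/n+2R/n^2$. By concentration on the sphere, we can fix $c_0\le2^{-10}$ so that
$$\int e^{4c_0n\|Pv\|_F^2}d\pi\le Ce^{R/n},\qquad\int\phi_w^4\,d\pi\le\sqrt2 .\tag{8}$$
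The second bound holds because the even moments of $\sqrt n\langle u,w\rangle$ are at most those of a standard Gaussian. Taking $P$ to project on the line through a fixed matrix $A$, we get
$$\pi\big(\|A-v\|_F^2\le1/2\big)\le\pi\big(\|Pv\|_F^2\ge1/2\big)\le Ce^{-2c_0n}.\tag{9}$$

### C.1 Proof of Lemma 4.1

With $b=\rho/(1-\rho)$, the likelihood ratio of one sample is $f_v(x)=\sqrt{1+b}\,e^{-b\langle x,v\rangle^2/2}$. Put $y=\|Pv\|_F^2$. Under $\mathbb P_0$ and given $Px$, the variable $\langle x,v\rangle$ is Gaussian with variance $1-y$. Whatever its mean,
$$\mathbb E_0[f_v(x)\mid Px]\le\sqrt{\frac{1+b}{1+b(1-y)}}=(1-\rho y)^{-1/2}\le e^{\ell y/2}.$$
The last step uses the convexity of $-\log(1-\rho y)$ on $[0,1]$. For a block, the bound is $e^{c_0ny}$.

Expand $Z_\psi^R$ as an integral over $v_1,\dots,v_R$. Let $P$ project on the span of $v_1,\dots,v_{R-1}$. The first $R-1$ likelihood ratios depend only on the projected samples. Condition on those, apply the bound, and integrate over $v_R$. Repeating this $R$ times proves the lemma. ∎

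### C.2 Proof of Lemma 4.2

We use the following form of Latała's (2006) inequality; see Adamczak and Wolff (2015, Theorem 1.3). For a tensor $\mathcal T$ of order four and a partition $\mathcal J$ of its indices, let $\|\mathcal T\|_{\mathcal J}$ be its largest inner product with a product of unit tensors, one for each part. If $q_4$ is the fourth-order Wiener chaos with symmetric coefficient tensor $\mathcal T$, then for $p\ge2$,
$$\|q_4\|_{L^p}\le C\sum_{\mathcal J}p^{|\mathcal J|/2}\|\mathcal T\|_{\mathcal J}.\tag{10}$$

Let $\mathcal S$ project on the traceless symmetric matrices, so that $\mathcal Sv=v-I/n$. Write
$$\bar P=\mathcal SP\mathcal S=\sum_k\mu_kA_k\otimes A_k .$$
Here the $A_k$ are orthonormal, symmetric and traceless, $0\le\mu_k\le1$, and $\sum_k\mu_k\le R$. Then $\|Pv\|_F^2\le2\langle v,\bar Pv\rangle+2/n$.

Put $\Gamma=\frac{16}n\sum_k\mu_kA_k^2$. Its trace is at most $16R/n$. For a unit vector $w$,
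$$w^\top\Gamma w=\frac{16}{n}\sum_{j\le n}\langle we_j^\top,\bar P(we_j^\top)\rangle\le16 .$$

Write $u=g/\|g\|$ with $g$ standard Gaussian. Wick's formula gives
$$\sum_k\mu_k(g^\top A_kg)^2=q_4(g)+4\sum_k\mu_k\,g^\top A_k^2g-2\sum_k\mu_k ,$$
where the coefficient tensor $\mathcal T$ of $q_4$ is the symmetrization of $\bar P$. Its partition norms are bounded as follows.

- Every partition norm is at most the Hilbert–Schmidt norm, which is at most $\sqrt R$.
- The norm with four parts is at most $1$, because $\bar P$ is a contraction.
- The norms with three parts are at most $\sqrt n$. This follows from the previous bound, because a matrix of Frobenius norm one has nuclear norm at most $\sqrt n$.

Apply (10) and Markov's inequality with $p=4\theta n$. Also $\|g\|^2\ge n/2$ except with probability $e^{-n/16}$. Thus, except with probability $2e^{-4\theta n}$,
$$\|Pv\|_F^2\le u^\top\Gamma u+C\Big(\theta^2+\theta^{3/2}\min\{1,\sqrt{R/n}\}+\frac{\theta\sqrt R}{n}+\frac1n\Big).$$
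This proves part 2.

In part 1, the bracket is $O(\theta^2)$ and $\operatorname{tr}\Gamma\le32\theta$. The tail bound for Gaussian quadratic forms gives $g^\top\Gamma g\le C\theta n\operatorname{tr}\Gamma$ except with probability $e^{-4\theta n}$. Hence $u^\top\Gamma u\le C\theta^2$. ∎

### C.3 Proof of Lemma 4.3

Put $p=\lceil\theta n\rceil$ and $R=\lceil\theta^{3/2}n^2\rceil$.

**Step 1: Two integrals.** We claim that
$$\int L\phi_w\,e^{c_0n\|Pv\|_F^2}d\pi\le e^{a+C\theta^2n}\qquad\text{if }\operatorname{rank}P\le p,\tag{11}$$
$$\int L\,e^{2c_0n\|Pv\|_F^2}d\pi\le e^{a+C\theta^{3/2}n}\qquad\text{if }\operatorname{rank}P\le R.\tag{12}$$

On the exceptional set of Lemma 4.2, use $L\le e^{\theta n}$, Hölder's inequality and (8). This set contributes at most $C$ to (11), and at most $Ce^{R/(2n)}$ to (12). Off that set, (11) follows from part 1 of Lemma 4.2 and flatness.

For (12), let $y\sim N(0,4c_0n\Gamma)$, so that $e^{2c_0nu^\top\Gamma u}=\mathbb Ee^{\langle y,u\rangle}$. The AM–GM inequality gives $e^{\langle y,u\rangle}\le e^{4\|y\|^2/n}\phi_{y/\|y\|}(u)$. By flatness and $16c_0\Gamma\preceq I/4$,
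$$\int Le^{2c_0nu^\top\Gamma u}d\pi\le e^a\,\mathbb Ee^{4\|y\|^2/n}\le e^{a+\operatorname{tr}\Gamma}.$$
Since $\operatorname{tr}\Gamma\le32\theta^{3/2}n$, part 2 of Lemma 4.2 completes (12).

**Step 2: Caps.** Put $\mathcal Z_z=\sup_w\int L_z\phi_w\,d\pi$, and note that $\int L_z\phi_w\,d\pi=\mathbb E_0[Z_{L\phi_w}\mid z]$. Up to a factor $e$, the supremum may be taken over a $1/n$-net of size $(3n)^n$. Jensen's inequality, Lemma 4.1 and (11) give
$$\sum_z\mathbb P_0(z)\mathcal Z_z^p\le e^p(3n)^ne^{p(a+C\theta^2n)}\le e^{pa_1},\qquad a_1=a+C'\theta^2n .$$
Here we used $n\log(3n)\le p\theta^2n$.

Put $a'=a_1+2\theta^2n$, which is at most $n$. Set $L_z'=0$ whenever $\mathcal Z_z>e^{a'}$. Since $\phi_w\ge1$, we have $\int L_z\,d\pi\le\mathcal Z_z$. The mass removed is therefore at most
$$e^{-(p-1)a'}e^{pa_1}=e^{a'-2p\theta^2n}\le e^{-n}.$$

**Step 3: Height.** For each remaining $z$, let $\mathcal V_z=\{u:L_z(u)>e^\tau L(u)\}$, with $\tau$ chosen below. Let $L'_z$ equal $L_z$ outside $\mathcal V_z$ and $0$ on it. Put $\psi_z=L\mathbf 1_{\mathcal V_z}$, so that $\int\psi_z\,d\pi\le e^{a'-\tau}$.

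The mass removed in this step is
$$\sum_z\int\psi_z(u)\,\mathbb P_u(z)\,d\pi\le\mathbb E_0\max_zZ_{\psi_z}\le2^{M/R}\max_z\big(\mathbb E_0Z_{\psi_z}^R\big)^{1/R}.$$
By Lemma 4.1, the Cauchy–Schwarz inequality and (12), this is at most
$$2^{M/R}\exp\big(\tfrac12(a'-\tau+a+C\theta^{3/2}n)\big).$$
Now $M/R\le\theta^{3/2}n$. Choosing $\tau=2a+C''\theta^{3/2}n$ with $C''$ large makes the bound at most $e^{-\theta^{3/2}n}\le e^{-\sqrt n}$. Each $L'_z$ is $(h+\tau,a')$-flat. ∎

### C.4 Proof of Theorem 4.4

**Step 1: Reduction to the spike problem.** Put $\alpha=r/(2s+r)$ and $1-\rho=\alpha\sigma^2/(100t)$. Then $\ell\le C\Lambda$. The map $\iota(A)=(A\otimes I_r/\sqrt r)\oplus0$ embeds $\mathbb R^{n\times n}$ isometrically in $\mathbb R^{d\times d}$. The matrix $\Theta^*=\iota(v)$ has the form required by Lemma 2.3.

Given a spike sample $x$, draw independently a standard Gaussian $x'$ on the orthogonal complement of the range of $\iota$, a scalar $\zeta\sim N(0,1)$, and $\epsilon\sim N(0,\sigma^2)$. Set
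$$X=\frac{\iota(x)+x'}{\sqrt\alpha}+\sqrt{2/r}\,\zeta I,\qquad\widetilde Y=\sqrt2\,\zeta+\epsilon .$$
The covariance of $X$ is (2). Since $\kappa\ge1+4s/r$, this defines a valid instance.

The true label is $\widetilde Y+\langle x,v\rangle/\sqrt\alpha$. Over $t$ rounds, the relative entropy between the true and simulated streams is therefore at most
$$\frac{t(1-\rho)}{2\alpha\sigma^2}=\frac1{200}.$$
By Pinsker's inequality, their total variation distance is at most $1/20$. Run the algorithm on the simulated stream and apply the adjoint of $\iota$ to its output. This gives an $M$-bit algorithm that estimates $v$ to squared error $1/2$ with probability at least $1/20$.

**Step 2: Parameters.** Suppose the inequality in the theorem fails. Then $\Lambda\le n^{1/6}$, and the stream splits into $B\le Ct\Lambda/n$ blocks. Put $\theta=c'/B^2$ for a small absolute constant $c'$. If the constant $c$ in the theorem is small enough in terms of $c'$, then
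$$\theta^3n^3\ge2(M+n^2\log n).$$
So $\theta$ and $M$ satisfy the hypotheses of Lemma 4.3.

**Step 3: Iteration.** Let $\mathbf z=(z_1,\dots,z_j)$ list the states at the ends of the first $j$ blocks. Given this history, the next state is a randomized $M$-bit function of a fresh block.

Start with $L=1$, which is $(0,1)$-flat by (8), and apply Lemma 4.3 along each history. We obtain $(h_j,a_j)$-flat functions $L_{\mathbf z}$ with
$$\mathbb P_0(\mathbf z)L_{\mathbf z}(u)\le\mathbb P_u(\mathbf z),\qquad\sum_{\mathbf z}\mathbb P_0(\mathbf z)\int L_{\mathbf z}\,d\pi\ge1-2je^{-\sqrt n}.$$
For $j\le B$, the parameters satisfy
$$a_j\le1+CB\theta^2n\le\theta n,\qquad h_j\le2B+CB^2\theta^2n+CB\theta^{3/2}n\le C\sqrt{c'}\,\theta n\le\theta n .$$
Here we used $B=\sqrt{c'/\theta}$ and $\theta^{3/2}n\ge1$. So the lemma applies at every step.

The final estimate is a function of $\mathbf z$. By (9), it succeeds with probability at most
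$$2Be^{-\sqrt n}+Ce^{\theta n-2c_0n}.$$
We have $B\le n^{1/6}$ and may take $c'\le c_0$. For $n\ge n_0$ this probability is below $1/20$, which contradicts Step 1. ∎

### C.5 Proof of Proposition 4.5

Suppose $\operatorname{rank}\Theta\le r$ and $\|H\|_F\le b$. Initially $\Theta=0$ and $b=1$. In this proof, $C$ may depend polynomially on $\kappa$.

Store $Crd$ fresh covariates, and let $\widehat\Sigma$ be their empirical covariance. The unit Frobenius sphere of matrices of rank at most $2r$ has an $\varepsilon'$-net of size $(9/\varepsilon')^{2r(2d+1)}$ (Candès and Plan, 2011, Lemma 3.1). Apply Bernstein's inequality to pairs of net points. With probability at least $1-e^{-d}$,
$$\big|\|\Delta\|_{\widehat\Sigma}^2-\|\Delta\|_\Sigma^2\big|\le\|\Delta\|_F^2/50\qquad\text{whenever }\operatorname{rank}\Delta\le2r.$$

Next, accumulate the full matrix $\widehat G$ from $Crd(1+\sigma^2/b^2)$ samples. By (7), $\|\widehat G-G\|_2\le b/(100\sqrt{2r})$ with the same probability.

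Minimize $\langle\widehat G,\Delta\rangle+\frac12\|\Delta\|_{\widehat\Sigma}^2$ subject to $\operatorname{rank}(\Theta+\Delta)\le r$ and $\|\Delta\|_F\le b$. On this set the objective is within $b^2/50$ of $\frac12\|H+\Delta\|_\Sigma^2-\frac12\|H\|_\Sigma^2$. The choice $\Delta=-H$ is feasible, and $2r\le s+r$. So the minimizer satisfies
$$\|H+\Delta\|_F^2\le\|H+\Delta\|_\Sigma^2\le2b^2/25 .$$
This leaves room to round all stored numbers to $C\Lambda$ bits and still halve $b$. Counting samples over epochs as in Appendix B.4 proves the result. ∎

### C.6 Proof of Corollary 4.6

The upper bounds follow from Theorem 3.4 and Proposition 4.5, using $e^{-x}\le1/x$.

For the linear lower bound, take $\Sigma=\mathrm{Id}$ and $\Theta^*=\iota(v)$. At any given time, an $M$-bit algorithm has at most $2^M$ possible estimates. By (9), reaching squared error $1/2$ with probability $2/3$ requires $M\ge cn$.

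Finally, let $s\le(\kappa-1)r/4$ and fix $0<\beta<1/6$. For large $d$, a rate-optimal family has squared error below $1/2$ at time $t=\lceil d^{1+\beta}\rceil$, with probability at least $2/3$. Theorem 4.4 gives $M\ge d^{3-6\beta-o(1)}$. Since $\beta$ is arbitrary, $M\ge d^{3-o(1)}$. ∎
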